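# Data-Enhanced Robust Analysis with LMIs of Horizon-Independent Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a well-posed linear fractional representation with constant uncertain parameters, a semialgebraic prior on the parameters and the initial state, and one input-output trajectory. We construct linear matrix inequalities (LMIs) that certify stability and an energy gain bound for all systems compatible with the data. They do not require the kernel assumption of Holicki and Scherer, and their size depends neither on the trajectory nor on its length. For noise-free data, the test is exact. For bounded parameters and any compact noise set, it is necessary up to an additional equation error of $\eta$ times the noise bound, and its size is polynomial in $1/\eta$ for a fixed representation. The underlying data multiplier has degree $O(1/\eta)$, which is optimal in the worst case. For energy-bounded noise whose numerator matrix has uniformly full row rank on the unit circle, a matrix multiplier of order and degree $O(\log(1/\eta))$ suffices. The constants in our size bounds grow very rapidly with the system dimensions.

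## 1. INTRODUCTION

Robust analysis certifies properties of all models that agree with some prior knowledge, and measured data can rule out many of these models. Ideally, a test that exploits both sources of information should

- come with a *converse*, so that its failure says something about the data and not only about the test;
- have a *size* that does not grow as more samples are collected.

Both goals have been reached for quadratic stability of unstructured difference equations with a quadratically bounded equation error (van Waarde et al., 2022). Related results address performance (Kristović et al., 2026), measurement noise (Li et al., 2026) and general data perturbations (Kaminaga and Sasahara, 2025). Structural priors are treated, mainly for input-state data, by Berberich et al. (2023) and Zhang et al. (2026).

Our starting point is the paper of Holicki and Scherer (2022), cited as [HS], which combines a general linear fractional representation (LFR) with input-output data. Its main results, Theorems 5 and 15, are sufficient LMI conditions obtained by lifting. They rest on a kernel inclusion (Assumptions 4 and 14 there), which asks that the effect of the uncertainty on the state can be reconstructed from the output. The LMIs grow with the lifting horizon, and reducing this burden is named as a task for future work.

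The closest results with a converse come from polynomial optimization. Cerone et al. (2012) bound parameters by sparse relaxations. Miller et al. (2022, 2024) eliminate the noise variables and obtain convergent sum-of-squares hierarchies for superstabilization. The program of Miller et al. (2022) grows linearly with the horizon at a fixed degree, and its convergence is shown for each fixed data set.

Here we obtain a converse that is *uniform* over all horizons, data and noise sets, without a kernel assumption. For a well-posed LFR and a semialgebraic prior, we prove the following.

1. For noise-free data, one LMI of fixed size is necessary and sufficient, even if nothing is known about the initial state (Theorem 5).
2. For bounded parameters and any compact noise set, an LMI of size polynomial in $1/\eta$ is sufficient, and necessary up to a relative equation error $\eta$ (Theorem 8). This is our main result. It requires no stability or performance margin and no condition on the signal-to-noise ratio.
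3. The data enter through boundedly many polynomials of degree $O(1/\eta)$. This order is optimal, and no exact description of horizon-independent size and degree exists (Theorem 14). For energy bounds and under a rank condition on the unit circle, the dependence on $1/\eta$ becomes logarithmic (Theorem 13).

These statements concern a fixed LFR. Unlike the test in [HS], our guaranteed sizes are not polynomial in the system dimensions, and we do not claim that they are practical. The LMIs are valid certificates at every smaller size as well.

*Outline.* Section 2 derives a data equation of horizon-independent degree and settles the noise-free case. Section 3 contains the main result, closed-form multipliers for ellipsoidal noise sets and the lower bound. Section 4 gives an example, and Section 5 concludes.

*Notation.* A finite signal $s(0),\dots,s(h-1)$ is identified with its stacked vector and with the polynomial $\sum_k s(k)\lambda^k$. The dimension of $s(k)$ is $n_s$, and norms without index are Euclidean. For a list $\mathbf g=(g_1,\dots,g_J)$ of real polynomials, $\Sigma_N(\mathbf g)$ is the cone of all polynomials
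$$\sum_{I\subset\{1,\dots,J\}}\sigma_I\prod_{j\in I}g_j,$$
where each $\sigma_I$ is a sum of squares and each summand has degree at most $N$. Note that $\Sigma_N(\mathbf g)\,\Sigma_{N'}(\mathbf g)\subset\Sigma_{N+N'}(\mathbf g)$.

## 2. NOISE-FREE DATA

As in [HS], we study the interconnection
$$
\begin{pmatrix}x(k+1)\\ z(k)\\ e(k)\\ y(k)\end{pmatrix}=
\begin{pmatrix}A&B_w&B_n&B_r\\ C_z&D_{zw}&D_{zn}&D_{zr}\\ C_e&D_{ew}&D_{en}&D_{er}\\ C_y&D_{yw}&D_{yn}&D_{yr}\end{pmatrix}
\begin{pmatrix}x(k)\\ w(k)\\ n(k)\\ r(k)\end{pmatrix},\qquad w(k)=\Delta(\delta)z(k), \tag{1}
$$
where $\Delta$ is affine in $\delta\in\mathbb R^p$. Here $n$ is noise, $r$ a known input, $y$ the measured output and $e$ the error. The index $d$ refers to the joint input $d=\operatorname{col}(n,r)$. The data are signals $r_*,y_*$ of length $h$. In this section, $n=0$ during the experiment.

The unknown $\xi=(\delta,x_0)$, with $x_0=x(0)$, is known to lie in
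$$\Xi:=\{\xi:\ g_1(\xi)\ge0,\dots,g_J(\xi)\ge0\}$$
for a list $\mathbf g$ of polynomials. Through principal minors, this covers the usual norm-bounded block diagonal uncertainties.

**Definition 1.** A point $\xi$ is *well-posed* if $I-D_{zw}\Delta(\delta)$ is nonsingular. It *has performance* $\gamma>0$ if, in addition, (1) is exponentially stable and its energy gain from $d$ to $e$, for zero initial state, is less than $\gamma$.

Stability alone corresponds to $e=0$. We call a constant *structural* if it depends only on the matrices in (1), the map $\Delta$, and the number and degrees of the $g_j$. It is thus independent of $h$, the data, $\gamma$, the coefficients of the $g_j$ and the noise description introduced later. The letter $C$ denotes structural constants, whose value may change from line to line.

### 2.1 Polynomial Form of the LFR

Let
$$\Lambda(\delta,\lambda):=\begin{pmatrix}I-\lambda A&-\lambda B_w\Delta(\delta)\\ -C_z&I-D_{zw}\Delta(\delta)\end{pmatrix},\qquad a:=\det\Lambda .$$
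For $o\in\{e,y\}$ and $i\in\{n,r,d\}$, define the numerators
$$\begin{pmatrix}F_{ox}&F_{oi}\end{pmatrix}:=a\begin{pmatrix}0&D_{oi}\end{pmatrix}+\begin{pmatrix}C_o&D_{ow}\Delta\end{pmatrix}\operatorname{adj}(\Lambda)\begin{pmatrix}I&\lambda B_i\\0&D_{zi}\end{pmatrix}.$$
Each entry is the determinant of $\Lambda$ bordered by one row and one column. In this bordered matrix, $\lambda$ occurs in only $n_x$ rows and $\delta$ in only $n_z$ columns. Hence $a$ and all numerators have degree at most $n_x$ in $\lambda$ and at most $n_z$ in $\delta$.

Well-posedness means $a(\delta,0)\ne0$. In that case a Schur complement gives
$$a(\delta,\lambda)=a(\delta,0)\det(I-\lambda\mathcal A(\delta)), \tag{2}$$
where $\mathcal A(\delta)$ is the closed-loop state matrix, and $F_{ed}/a$ is the transfer matrix from $d$ to $e$ in the delay variable $\lambda$.

### 2.2 A Basic Robust Analysis Result

We view
$$\mathbf f_\gamma:=\big(1-|\lambda|^2,\ \ 1-\|u\|^2,\ \ \|F_{ed}(\delta,\lambda)u\|^2-\gamma^2|a(\delta,\lambda)|^2\big)$$
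as a list of real polynomials in $\delta$ and in the real and imaginary parts of $\lambda\in\mathbb C$ and $u\in\mathbb C^{n_d}$.

**Lemma 2.** A point $\xi$ fails to have performance $\gamma$ if and only if $\mathbf f_\gamma\ge0$ for some $(\lambda,u)$.

**Proof.** If $\xi$ is ill-posed or unstable, then $a(\delta,\cdot)$ has a zero $\lambda$ in the closed unit disk by (2), and we take $u=0$. Otherwise $F_{ed}/a$ is analytic on this disk, and the energy gain is the maximum of its norm there. ∎

We use the following quantitative form of the Krivine–Stengle Positivstellensatz.

**Lemma 3** (Lombardi et al., 2020, Theorem 1.4.2). Let $\mathbf q$ be a list of at most $J$ real polynomials of degree at most $D$ in $v$ variables. There is a number $N$, depending only on $(J,D,v)$, such that $\mathbf q\ge0$ has no real solution if and only if $-1\in\Sigma_N(\mathbf q)$.

The "if" part holds for every $N$ by evaluation. The condition $-1\in\Sigma_N(\mathbf q)$ is an LMI feasibility problem in at most $2^J$ Gram matrices of order at most $\binom{v+N}{v}$ (Parrilo, 2003). For fixed $J$ and $v$, its size is polynomial in the *level* $N$.

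### 2.3 Incorporating Data

The degree of the lifted data equation in [HS] grows with $h$. We avoid this by passing to a difference equation. Let $\rho(\xi)\in\mathbb R^{hn_y}$ collect the first $h$ coefficients, with respect to $\lambda$, of
$$a\,y_*-F_{yr}\,r_*-F_{yx}\,x_0 .$$
Let $T(\delta)$ be the block Toeplitz matrix that represents multiplication by $F_{yn}$ modulo $\lambda^h$. For every $h$, the map $\rho$ has degree at most $\nu:=n_z+1$, and $T$ has at most $n_x+1$ nonzero block diagonals.

**Lemma 4.** If (1) has a solution on the horizon with parameter and initial state $\xi$, inputs $(n,r_*)$ and output $y_*$, then
$$\rho(\xi)=T(\delta)n. \tag{3}$$
The converse holds if $\xi$ is well-posed.

**Proof.** Modulo $\lambda^h$, the state and loop equations read
$$\Lambda\operatorname{col}(x,z)=\operatorname{col}(x_0+\lambda B_dd,\ D_{zd}d).$$
Multiplying by $\operatorname{adj}\Lambda$ and inserting the result into the output equation gives $ay=F_{yx}x_0+F_{yn}n+F_{yr}r$, which is (3). Conversely, if $\xi$ is well-posed, then (1) has a unique response $y$, and (3) gives $a(y-y_*)=0$ modulo $\lambda^h$. Since $a(\delta,0)\neq0$, we get $y=y_*$. ∎

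Thus $\Xi_0:=\{\xi\in\Xi:\rho(\xi)=0\}$ contains the true system. If all points of $\Xi$ are well-posed, as for $D_{zw}=0$, it is exactly the set of compatible systems.

### 2.4 Main Result

**Theorem 5.** There is a structural level $N$ such that, for all $h$, all data and all $\gamma>0$, the LMI
$$-1\in\Sigma_N\big(\mathbf g,\ \mathbf f_\gamma,\ -\|\rho\|^2\big)$$
is feasible if and only if every point of $\Xi_0$ has performance $\gamma$.

**Proof.** By Lemma 2, the latter property holds if and only if the listed polynomials are nowhere simultaneously nonnegative. Their number, their degrees and the number of variables have structural bounds, so Lemma 3 applies. ∎

### 2.5 Unknown Initial Condition

A known initial state $x_*$ is encoded by including $-\|x_0-x_*\|^2$ in $\mathbf g$, and an ellipsoidal bound by including $\kappa-x_0^\top Yx_0$. The level in Theorem 5 does not depend on $x_*$, $\kappa$ or $Y$. The constraint may also be omitted, which covers the case $\kappa=\infty$ not treated in [HS]. The same applies to parts (a) and (b) of Theorem 8 below.

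## 3. NOISY DATA

With noise, (3) contains $hn_n$ further unknowns, so Lemma 3 no longer gives a level independent of $h$. Fix $q\in\{2,\infty\}$. These choices suit energy bounds and pointwise bounds, respectively. Throughout this section we assume the following.

**Assumption 6.** We have $\Xi\subset[-1,1]^p\times\mathbb R^{n_x}$. The stacked noise lies in a known nonempty compact set $\mathcal N\subset\{n:\|n\|_q\le\varepsilon\}$ with $\varepsilon>0$.

For a *tolerance* $\eta\ge0$, let
$$\Xi_\eta:=\{\xi\in\Xi:\ \|\rho(\xi)-T(\delta)n\|_q\le\eta\varepsilon\ \text{ for some }n\in\mathcal N\}.$$
By Lemma 4, $\Xi_0$ again contains all compatible systems, and only those if all points of $\Xi$ are well-posed. The systems in $\Xi_\eta$ explain the data if the difference equation may have an additional error of $\eta$ times the noise bound.

### 3.1 Incorporating Data

Write $F_{yn}=\sum_{j=0}^{n_x}F_j(\delta)\lambda^j$, and choose a structural $\beta>0$ with $\sum_j\|F_j(\delta)\|_q\le\beta$ on $[-1,1]^p$. On this cube, the band structure of $T$ gives
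$$\|T(\delta)\|_q\le\beta,\qquad \|T(\delta)-T(\delta')\|_q\le C\|\delta-\delta'\|_\infty . \tag{4}$$
No such bounds hold for $\rho/\varepsilon$, which grows with the signal-to-noise ratio. We therefore use the coordinates of $\rho$ as new variables.

The coefficient vectors of $\rho$ span a space of dimension $m\le\binom{p+n_x+\nu}{\nu}$. This space has a basis matrix $U$ with
$$\beta\varepsilon\|\vartheta\|_\infty\le\|U\vartheta\|_q\le C\varepsilon\|\vartheta\|_\infty\quad\text{for all }\vartheta\in\mathbb R^m. \tag{5}$$
For $q=2$, multiply an orthonormal basis by $\beta\varepsilon$. For $q=\infty$, Gaussian elimination with partial pivoting gives a basis matrix with entries in $[-1,1]$ and a unit lower triangular $m\times m$ submatrix. The inverse of this submatrix has $\infty$-norm at most $2^m$, so we multiply the basis by $2^m\beta\varepsilon$.

Define the polynomial map $\vartheta(\cdot)$ by $\rho(\xi)=U\vartheta(\xi)$, and set
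$$\zeta(\xi):=(\delta,\vartheta(\xi)),\qquad \bar m:=p+m,\qquad \mathcal Q:=[-1,1]^{\bar m}.$$
The map $\zeta$ has degree at most $\nu$, although its coefficients can be arbitrarily large.

**Lemma 7.** For each integer $\ell\ge1$ there is a polynomial $P_\ell$ on $\mathbb R^{\bar m}$, the *data multiplier*, such that:

(i) $\deg P_\ell\le C\ell$, and $|P_\ell|\le C\ell^2$ on $\mathcal Q$;

(ii) if $\xi\in\Xi_0$, then $\zeta(\xi)\in\mathcal Q$ and $P_\ell(\zeta(\xi))\ge0$;

(iii) if $\xi\in\Xi$, $\zeta(\xi)\in\mathcal Q$ and $P_\ell(\zeta(\xi))\ge-1/\ell$, then $\xi\in\Xi_{C/\ell}$.

**Proof.** By (4) and (5), the function
$$\Phi(\delta,\vartheta):=\varepsilon^{-1}\min_{n\in\mathcal N}\|U\vartheta-T(\delta)n\|_q$$
has a structural bound and a structural Lipschitz constant $L$ on $\mathcal Q$. By Jackson's theorem, an $L$-Lipschitz function on $\mathcal Q$ is uniformly within $c_{\bar m}L/D$ of a polynomial of degree $D$, where $c_{\bar m}$ depends only on $\bar m$ (Newman and Shapiro, 1964). So there is a polynomial $\Psi$ of degree at most $C\ell$ with $|\Psi-\Phi|\le1/\ell$ on $\mathcal Q$. Then $P_\ell:=1/\ell-\Psi$ satisfies (i).

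If $\xi\in\Xi_0$, then $\|\rho(\xi)\|_q\le\beta\varepsilon$, and (5) gives $\zeta(\xi)\in\mathcal Q$. Since $\Phi(\zeta(\xi))=0$, we obtain (ii). Under the hypotheses of (iii), we have $\Phi(\zeta(\xi))\le3/\ell$. ∎

### 3.2 Main Result

For a multiplier as in Lemma 7, let
$$\mathbf g_{\mathcal D}:=\big(1\pm\zeta_1,\ \dots,\ 1\pm\zeta_{\bar m},\ P_\ell\circ\zeta\big)$$
and consider the LMI
$$-1\in\Sigma_N(\mathbf g,\ \mathbf f_\gamma,\ \mathbf g_{\mathcal D}). \tag{6}$$

**Theorem 8.** There is a structural integer $C$ such that the following holds for all horizons, all data, all $\Xi$ and $\mathcal N$ as in Assumption 6, all $\gamma>0$ and all $\ell\ge1$.

(a) If (6) is feasible for some $N$, then every point of $\Xi_0$ has performance $\gamma$.

(b) If every point of $\Xi_{C/\ell}$ has performance $\gamma$, then (6) is feasible for $N=C\ell^C$. At this level, the size of (6) is bounded by a polynomial in $\ell$ with structural degree and coefficients.

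(c) If $\Xi_1$ is bounded and every point of $\Xi_0$ has performance $\gamma$, then (6) is feasible at this level for all sufficiently large $\ell$.

Applying Lemma 3 directly to (6) would not give a polynomial level, since the degree of $P_\ell$ grows. We apply it only to systems of fixed degree and then join the certificates by case distinction, a technique from effective real algebra (Lombardi et al., 2020, Section 2.1.3).

**Proof.** *Sufficiency.* Suppose that some $\xi\in\Xi_0$ does not have performance $\gamma$. By Lemmas 2 and 7(ii), all polynomials listed in (6) are nonnegative at some $(\xi,\lambda,u)$. Evaluating (6) there gives $-1\ge0$. This proves (a).

*Subdivision.* Assume the hypothesis of (b), with $C$ at least the constant in Lemma 7(iii). For a box $\mathcal B=\prod_i[l_i,l_i']\subset\mathcal Q$, let $\mathbf q_{\mathcal B}$ be the list consisting of $\mathbf g$, $\mathbf f_\gamma$, $P_\ell\circ\zeta$ and the face polynomials $\zeta_i-l_i$ and $l_i'-\zeta_i$. Let $N(\mathcal B)$ be the least $N$ with $-1\in\Sigma_N(\mathbf q_{\mathcal B})$. We have to bound $N(\mathcal Q)$.

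By Lemma 7(i), we can choose $1\le D\le C\ell$ and $1\le\bar P\le C\ell^2$ that bound the degree of $P_\ell$ and its modulus on $\mathcal Q$. Put
$$K:=\lceil8\bar m\ell\bar PD^2\rceil\le C\ell^5,$$
and divide $\mathcal Q$ into $K^{\bar m}$ congruent cubes. On such a cube $\mathcal B$ with center $\zeta^0$, expand
$$P_\ell(\zeta^0+t/K)=\sum_\alpha p_\alpha t^\alpha,\qquad t\in[-1,1]^{\bar m}.$$
Markov's inequality, applied in each coordinate, gives $|\partial^\alpha P_\ell|\le D^{2|\alpha|}\bar P$ on $\mathcal Q$. Therefore
$$S:=\sum_{\alpha\ne0}|p_\alpha|\le\bar P\big(\exp(\bar mD^2/K)-1\big)\le\frac1{4\ell}.$$

*Cubes with $p_0\ge-1/(2\ell)$.* Here $P_\ell\ge-1/\ell$ on $\mathcal B$. By Lemma 7(iii) and the hypothesis, every $\xi\in\Xi$ with $\zeta(\xi)\in\mathcal B$ has performance $\gamma$. Hence the system $\mathbf q_{\mathcal B}\ge0$ has no solution even after $P_\ell\circ\zeta$ is deleted from it. The number and degrees of the remaining polynomials have structural bounds. Lemma 3, which is insensitive to the size of their coefficients, gives $N(\mathcal B)\le C$.

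*Cubes with $p_0<-1/(2\ell)$.* The identity
$$1\pm fg=\tfrac12\big[(1+f)(1\pm g)+(1-f)(1\mp g)\big]$$
shows by induction that $1\pm t^\alpha$ is a nonnegative combination of products of $|\alpha|$ factors $1\pm t_i$. After the substitution $t=K(\zeta(\xi)-\zeta^0)$, these factors are positive multiples of face polynomials. Thus the left side of
$$P_\ell\circ\zeta+\sum_{\alpha\ne0}|p_\alpha|\big(1-\operatorname{sign}(p_\alpha)t^\alpha\big)=p_0+S$$
belongs to $\Sigma_{\nu D}(\mathbf q_{\mathcal B})$. The right side is a negative constant, so $N(\mathcal B)\le\nu D$.

*Joining the certificates.* Suppose a coordinate hyperplane cuts a box $\mathcal B$ into $\mathcal B_+$ and $\mathcal B_-$, with new face polynomials $\pm f$ and finite $N_\pm:=N(\mathcal B_\pm)$. Collecting the terms that contain the new face polynomial, we can write the two certificates as
$$-1=\sigma_\pm\pm f\sigma'_\pm,\qquad \sigma_\pm\in\Sigma_{N_\pm}(\mathbf q_{\mathcal B}),\quad\sigma'_\pm\in\Sigma_{N_\pm-\deg f}(\mathbf q_{\mathcal B}).$$
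Then $(1+\sigma_+)(1+\sigma_-)=-f^2\sigma'_+\sigma'_-$, that is,
$$-1=\sigma_++\sigma_-+\sigma_+\sigma_-+f^2\sigma_+'\sigma_-'.$$
Hence $N(\mathcal B)\le N_++N_-$. Since the subdivision of $\mathcal Q$ results from successive cuts,
$$N(\mathcal Q)\le K^{\bar m}\max\{C,\nu D\}\le C\ell^{5\bar m+1}.$$
The numbers of variables and polynomials in (6) have structural bounds. This proves (b).

*Exactness in the limit.* The set $E$ of points without performance $\gamma$ is closed, because $(\lambda,u)$ ranges over a compact set in Lemma 2. The sets $E\cap\Xi_\eta$, $0<\eta\le1$, are therefore compact and nested. Their intersection $E\cap\Xi_0$ is empty, so one of them is empty. Now (b) gives (c). ∎

The set $\Xi_1$ is bounded whenever the initial state is known or bounded. This allows a direct comparison with [HS].

**Corollary 9.** Let the initial state be known and all points of $\Xi$ be well-posed. Suppose that Theorem 15 of [HS] certifies the bound $\gamma_0$ with multipliers that are valid on $\Xi$ and $\mathcal N$. Then, for each $\gamma>\gamma_0$, (6) is feasible at the level in Theorem 8 for all sufficiently large $\ell$.

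**Proof.** By Lemma 4, each point of $\Xi_0$ can play the role of the true system in that theorem, and so has performance $\gamma$. Apply Theorem 8(c). ∎

**Remark 10.** The horizon affects only the computation of $\zeta$ and $P_\ell$. In Lemma 7, we may replace $\Phi$ by the $L$-Lipschitz function $\min_j\big(\Phi(\zeta^j)+L\|\cdot-\zeta^j\|_\infty\big)$ for a grid $\{\zeta^j\}$ of mesh $1/(C\ell)$. So polynomially many values of $\Phi$ in $\ell$ suffice. Each is a convex program if $\mathcal N$ is convex. For ellipsoids, Subsection 3.3 avoids these programs.

**Remark 11.** Unbounded parameters can be handled as well. Append $\tau=(1+\|\delta\|^2)^{-1/2}$ and $\bar\delta=\tau\delta$ to $\xi$ through polynomial constraints, and multiply (3) by $\tau^{n_z}$. The matrix $\tau^{n_z}T(\delta)$ is polynomial in $(\tau,\bar\delta)\in[-1,1]^{p+1}$. With these variables replacing $\delta$ in $\zeta$, parts (a) and (b) hold for the weighted tolerance $\eta(1+\|\delta\|^2)^{n_z/2}$.

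### 3.3 Ellipsoidal Noise Sets

Let $q=2$ and $\mathcal N=\{W\bar n:\|\bar n\|\le\varepsilon\}$ for a matrix $W$ with $\|W\|\le1$. An energy bound corresponds to $W=I$. Define
$$M:=TWW^\top T^\top,\qquad \mu_{-1}:=\varepsilon^2,\qquad\mu_j:=\rho^\top M^j\rho\ \ (j\ge0),\qquad H_\ell:=(\mu_{i+j-1})_{i,j=0}^{\ell}.$$
The Hankel matrix $H_\ell(\xi)$ has order $\ell+1$ and degree at most $C\ell$. For $W=I$, the band structure of $T$ allows us to compute it in at most $Ch\ell^C$ operations.

For a fixed matrix, bounding quadratic forms by such moments is classical (Golub and Meurant, 2010). The polynomials used below come from the analysis of conjugate gradients (Nemirovsky, 1992; Axelsson and Lindskog, 1986). We use them to describe a set of parameters uniformly in $h$.

For $R(t)=\sum_{i=0}^\ell c_it^i$ with $c_0=1$, let $\psi_R(t):=(1-R(t)^2)/t$. This is a polynomial, and expanding it gives
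$$c^\top H_\ell c=\varepsilon^2-\rho^\top\psi_R(M)\rho. \tag{7}$$

**Lemma 12.**

(a) If $\xi\in\Xi_0$, then $H_\ell(\xi)\succeq0$.

(b) Let $\xi\in\Xi$, $\eta>0$ and $\tau\ge0$. If $\psi_R(t)\ge1/(t+\eta^2)$ on the spectrum of $M(\delta)$ and $c^\top H_\ell(\xi)c\ge-\tau\varepsilon^2$, then $\xi\in\Xi_{\eta'}$ for $\eta'=\eta\sqrt{1+\tau}+\beta\tau/2$.

(c) Define $R$ by $R(\beta^2\sin^2\phi)=\dfrac{\sin((2\ell+1)\phi)}{(2\ell+1)\sin\phi}$. Then
$$P_\ell(\delta,\vartheta):=1-\varepsilon^{-2}\vartheta^\top U^\top\psi_R(M(\delta))U\vartheta$$
has the properties in Lemma 7.

**Proof.** (a) Let $\rho=TW\bar n$ with $\|\bar n\|\le\varepsilon$. For every $c\in\mathbb R^{\ell+1}$,
$$c^\top H_\ell c=c_0^2(\varepsilon^2-\|\bar n\|^2)+\Big\|c_0\bar n+\sum_{i=1}^\ell c_iW^\top T^\top M^{i-1}\rho\Big\|^2\ge0.$$

(b) Put $b:=(M+\eta^2I)^{-1}\rho$, $\bar n:=W^\top T^\top b$ and $v:=\eta b$. Then $\rho=TW\bar n+\eta v$, and (7) gives
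$$\|\bar n\|^2+\|v\|^2=\rho^\top b\le\rho^\top\psi_R(M)\rho\le(1+\tau)\varepsilon^2.$$
Dividing $\bar n$ by $\sqrt{1+\tau}$ makes it admissible and changes $TW\bar n$ by at most $\beta\tau\varepsilon/2$.

(c) Let $j=2\ell+1$ and $s=\sin^2\phi$ with $0\le\phi\le\pi/2$. We claim that $R^2(1+\ell^2s)\le1$.

If $\phi\ge\pi/j$, then $j^2s\ge4$ and $R^2\le1/(j^2s)$, so the product is at most $1/4+1/4$. If $\phi\le\pi/j$, write $R=\prod_{i=1}^\ell(1-s/s_i)$ with $s_i=\sin^2(i\pi/j)$. All factors lie in $[0,1]$, and expansion at $s=0$ gives $\sum_i1/s_i=(j^2-1)/6\ge\ell^2/2$. Thus $R^2\le\exp(-\ell^2s)$, which proves the claim.

The claim gives the lower bound in
$$\frac1{t+\beta^2/\ell^2}\le\psi_R(t)\le\frac{4\ell^2}{\beta^2}\qquad(0\le t\le\beta^2).$$
The upper bound follows from $1-R^2\le2(1-R)$ and Markov's inequality, and with (5) it yields (i). By (7), $P_\ell\circ\zeta=\varepsilon^{-2}c^\top H_\ell c$. So (a) and (5) yield (ii), while (b) with $\eta=\beta/\ell$ and $\tau=1/\ell$ yields (iii) with tolerance $2\beta/\ell$. ∎

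We can also use the entire matrix $H_\ell$. Let
$$\Xi^\ell:=\{\xi\in\Xi:H_\ell(\xi)\succeq0\},$$
and let $\mathbf h_\ell$ list the coefficients of $t\mapsto\det(tI+H_\ell)$. They are all nonnegative exactly if $H_\ell\succeq0$. By Lemmas 2 and 3, there is a level $N$, depending only on $\ell$ and structural constants, at which
$$-1\in\Sigma_N(\mathbf g,\ \mathbf f_\gamma,\ \mathbf h_\ell) \tag{8}$$
is feasible if and only if every point of $\Xi^\ell$ has performance $\gamma$. The polynomial $R$ may now be adapted to each $\delta$, which can give exponential convergence.

**Theorem 13.** Let $W=I$. Suppose that, for some $\alpha\in(0,\beta]$,
$$F_{yn}(\delta,\lambda)F_{yn}(\delta,\lambda)^*\succeq\alpha^2I\quad\text{for all }\xi\in\Xi\text{ and }|\lambda|=1. \tag{9}$$
Let $k_0:=n_xn_y$ and $0<\eta\le\alpha$. Then $\Xi_0\subset\Xi^\ell\subset\Xi_\eta$ for all horizons and data, provided that
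$$\ell\ge k_0+1+j,\qquad j:=\big\lceil(2k_0+3)(\beta/\alpha)^2\ln(2\beta/\eta)\big\rceil.$$

**Proof.** The first inclusion is Lemma 12(a). Let $\xi\in\Xi^\ell$. If the first $n_x$ samples of a signal $b$ vanish, then $T^\top b$ contains all nonzero samples of the two-sided sequence $\sum_iF_i^\top b(k+i)$, where $b$ is extended by zero. Parseval's identity and (9) give $\|T^\top b\|\ge\alpha\|b\|$. Such signals form a subspace of codimension at most $k_0$, so $M(\delta)$ has at most $k_0$ eigenvalues below $\alpha^2$.

Let $t_i$ be the eigenvalues in $(\eta^2,\alpha^2)$, and put
$$R(t):=(1-t/\beta^2)^j\,(1-t/\eta^2)\prod_i(1-t/t_i).$$
This polynomial has degree at most $\ell$. We check $\psi_R\ge1/(t+\eta^2)$ on the spectrum.

- On $[0,\eta^2]$, all factors lie in $[0,1]$. Hence $R^2\le1-t/\eta^2$ and $\psi_R\ge1/\eta^2$.
- At $t_i$, we have $\psi_R(t_i)=1/t_i$.
- On $[\alpha^2,\beta^2]$, we have $|R|\le(\beta/\eta)^{2k_0+2}\exp(-j\alpha^2/\beta^2)\le\eta/(2\beta)$. Hence $R^2\le\eta^2/(t+\eta^2)$, which is the required inequality.

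Lemma 12(b) with $\tau=0$ completes the proof. ∎

Condition (9) allows non-minimum-phase noise channels. The theorem bounds the multiplier, and we do not claim a logarithmic level in (8). However, solvability of $J$ polynomial inequalities of degree $D$ in $v$ variables can be decided in $(JD)^{O(v)}$ arithmetic operations (Renegar, 1992). For fixed $\alpha$, the outcome of the test (8) can thus be found from the raw data in $h$ times a polynomial in $\log(1/\eta)$ operations.

### 3.4 On the Tolerance

Suppose that $\mathcal N$ is the ball of radius $\varepsilon$ and that $T(\delta)$ has a right inverse of norm at most $\kappa$. Then the additional equation error can be absorbed by enlarging the noise bound to $(1+\kappa\eta)\varepsilon$.

In general, the tolerance cannot be removed. Consider
$$y(k)=n(k)-2\delta\,n(k-1)+n(k-2),\qquad\delta\in[-1,1], \tag{10}$$
with zero initial state and energy-bounded noise. This is an LFR with state $(n(k-1),n(k-2))$, for which $a=1$ and $\rho=y_*$. We identify $\xi$ with $\delta$.

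**Theorem 14.** Let $K$ be a positive multiple of four and $\eta=1/(8K)$. For (10), there are an energy bound and data of length $h=32K$ with the following property. If a symmetric polynomial matrix $H$ of order $s$ and degree at most $D$ satisfies
$$\Xi_0\subset\{\delta\in[-1,1]:H(\delta)\succeq0\}\subset\Xi_\eta,$$
then $sD\ge1/(32\eta)=h/128$.

**Proof.** Take $y_*=1-\lambda^K$ and $\varepsilon=\sqrt{2K}$. For integers $K/4\le j\le3K/4$, let $\phi=j\pi/K$ and $\delta_j=\cos\phi$.

If $j$ is even, the solution of $T(\delta_j)n=y_*$ is $n(k)=\sin((k+1)\phi)/\sin\phi$ for $k<K$, and zero afterwards. Since $\sin^2\phi\ge1/2$, we get $\delta_j\in\Xi_0$.

If $j$ is odd, let $b(k):=\chi(k)\cos(k\phi)$ with $\chi(k):=\max\{0,1-k/h\}$. Then
$$(T^\top b)(k)=(\chi(k)-\chi(k+1))\cos(k\phi)+(\chi(k+2)-\chi(k+1))\cos((k+2)\phi).$$
Hence $\|T^\top b\|\le2/\sqrt h$, while $\|b\|\le\sqrt h$. Membership of $\delta_j$ in $\Xi_\eta$ would imply
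$$\frac{63}{32}=b^\top y_*\le\frac{2\varepsilon}{\sqrt h}+\eta\varepsilon\sqrt h=\frac32 ,$$
which is false.

Pairing consecutive $\delta_j$ gives $K/4$ disjoint closed intervals on each of which the inertia of $H$ is not constant. Take a minor of $H$ of the largest order that does not vanish identically. On an interval free of its zeros, the rank of $H$ is constant, and so is the inertia. This minor therefore has at least $K/4$ zeros, while its degree is at most $sD$. ∎

The diagonal matrix formed from $\mathbf g_{\mathcal D}$ achieves $sD\le C/\eta$, so Lemma 7 is optimal up to a constant factor. Moreover, an exact description by a polynomial matrix inequality in $\delta$ must grow at least linearly with $h$. This lower bound concerns the description of the data, not the level in (6).

## 4. EXAMPLE

Consider a first-order plant with an uncertain gain behind the sensor:
$$x_1(k+1)=2\delta_1x_1(k)+r(k),\quad x_2(k+1)=\delta_2x_1(k),\quad y=x_1+n,\quad e=x_2,$$
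with $\delta\in[-1,1]^2$ and $x(0)=0$. We use the LFR with $z=\operatorname{col}(2x_1,x_1)$, $\Delta=\operatorname{diag}(\delta_1,\delta_2)$ and $B_w=I$. With $\theta:=2\delta_1$, the system is stable if and only if $|\theta|<1$, and its gain is then $|\delta_2|/(1-|\theta|)$.

For any integer $L\ge1$, take
$$r_*=\sum_{i=1}^L\lambda^{9i},\qquad y_*=\lambda r_*,\qquad h=9L+9,\qquad \|n\|^2\le\varepsilon^2=L/2 .$$
The signal $w_2$ enters the state but never reaches $y$. Thus the kernel assumptions in Theorems 5 and 15 of [HS] fail for every horizon.

Here $a=F_{yn}=1-\theta\lambda$ and $\rho=-\theta\lambda^2r_*$. The matrix $M$ is tridiagonal, and the pulses of $\rho$ are nine samples apart and at least six samples from both ends. For $\ell\le4$ and $0\le j\le2\ell-1$, Gauss–Chebyshev quadrature therefore gives
$$\mu_j=\frac{L\theta^2}{\pi}\int_0^\pi(1-2\theta\cos\phi+\theta^2)^j\,d\phi=\frac{L\theta^2}{\ell}\sum_{i=1}^\ell t_i^{\,j},$$
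where $t_i:=1-2\theta\cos\frac{(2i-1)\pi}{2\ell}+\theta^2>0$. For $R(t)=\sum_ic_it^i$, it follows that
$$c^\top H_\ell c=c_0^2\Big(\varepsilon^2-\frac{L\theta^2}{\ell}\sum_i\frac1{t_i}\Big)+\frac{L\theta^2}{\ell}\sum_i\frac{R(t_i)^2}{t_i}.$$
Since $R$ can vanish at all $t_i$ with $c_0=1$, we have $H_\ell\succeq0$ exactly if the bracket is nonnegative. The Poisson kernel expansion gives the rational identity
$$\frac1\ell\sum_i\frac1{t_i}=\frac{1+\theta^2+\dots+\theta^{2\ell-2}}{1+\theta^{2\ell}}.$$
Hence $H_\ell\succeq0$ is equivalent to
$$2(\theta^2+\dots+\theta^{2\ell-2})+\theta^{2\ell}\le1 .$$
The test (8) thus certifies the following bounds, at levels independent of $L$. We obtained them from this formula and not with an LMI solver.

| $\ell$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| largest $\lvert\theta\rvert$ in $\Xi^\ell$ | 1 | 0.6436 | 0.5943 | 0.5824 |
| gain bound | none | 2.806 | 2.465 | 2.395 |

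For $\theta=-1/\sqrt3$, the required noise is $n=-\theta\lambda^2r_*/(1-\theta\lambda)$. As $\theta^9<0$, its modulus at each pulse is at most $|\theta|$, and so $\|n\|^2\le L\theta^2/(1-\theta^2)=\varepsilon^2$. The true worst-case gain therefore exceeds $2.366$. A multiplier of order five is within $1.3\%$ of it for every $L$.

The improvement is not only due to the removal of the kernel assumption. Delete $x_2$ and take $e=x_1$. Then the assumption holds, and our bounds are unchanged. Theorem 15 of [HS], with its stated multiplier $\hat P$, imposes the prior separately at each time instant. Its argument hence also covers any time-varying parameter that explains the data, repeated periodically after the lifting horizon. One such parameter is $\theta(k)=0$ where $y_*(k)=1$ and $\theta(k)=2$ elsewhere. Its first ten values equal two, so that test cannot certify a gain below $2^9=512$.

## 5. CONCLUSIONS

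For a fixed well-posed LFR with a semialgebraic prior, robust analysis with input-output data needs neither a kernel assumption nor LMIs that grow with the horizon. Noise-free data admit an exact test of fixed size. For bounded parameters and compact noise sets, the test is exact up to a prescribed equation error, its size is polynomial in the inverse of this error, and the degree of its data multiplier has optimal order.

The main limitation is the size of the structural constants inherited from Lemma 3. It remains open whether the exponent in Theorem 8(b) can be made independent of the system dimensions, and whether a polylogarithmic level suffices under (9).
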